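# Exact Bandwidth Thresholds for Least-Squares Estimation of Nonparametric Mixtures from Grouped Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritchie, Vandermeulen and Scott estimate a nonparametric mixture on $\mathbb R^d$ from $n$ groups of $N$ observations by a least-squares fit of weighted kernel density estimators. They prove consistency for bandwidths $\sigma\to0$ with $n\sigma^{2Nd}/\log n\to\infty$. We determine exactly which vanishing bandwidths work. The estimator is consistent for all square-integrable mixtures if and only if $\liminf n\sigma^{(N+1)d/2}>0$. For bounded components the condition is $n\sigma^{Nd/2}\to\infty$ when $N\ge3$, and $n\sigma^d\gg\sqrt{\log n/\log\log n}$ for pairs. We also give the condition for every $L^r$ in between. One consequence is that adding an observation to each group can destroy consistency, even for smooth components with disjoint supports. A linear constraint on the weights removes this defect: the constrained estimator needs only $n\sigma^d\to\infty$, for every group size.

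## 1 Introduction

Consider a finite mixture of densities on $\mathbb R^d$,
$$p=\sum_{m=1}^M w_m^*p_m^* .$$
Its components cannot be recovered from iid data without further assumptions. They often can be when the data arrive in groups of $N$ draws from a common, unobserved component. Ritchie, Vandermeulen and Scott [1] gave an estimator, called NDIGO, that recovers every identifiable square-integrable mixture in this setting. It represents each component as a weighted kernel density estimator (KDE) of bandwidth $\sigma$. The weights minimize a leave-out estimate of the squared $L^2$ error of the group density.

We ask in what dimension this estimator operates. Each component lives on $\mathbb R^d$, where a KDE requires $n\sigma^d\to\infty$. The loss lives on $\mathbb R^{Nd}$, where a KDE requires $n\sigma^{Nd}\to\infty$. The guarantee in [1] requires $n\sigma^{2Nd}/\log n\to\infty$. The gap matters in practice. Scott's rule, $\sigma\asymp n^{-1/(d+4)}$, meets the last condition only if $N=2$ and $d=1$, while the experiments in [1] have $d=2$ and $d=10$.

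Our main contribution is a necessary and sufficient condition for consistency over each class $L^r$, $2\le r\le\infty$. The effective dimension turns out to be
$$d\cdot\max\Big\{\frac N2,\ 1+\frac{N-1}{r}\Big\},$$
which equals $(N+1)d/2$ in the square-integrable setting of [1]. Past the threshold, the estimator fails in $L^1$ on mixtures whose components do not even overlap. We also show that capping the weight in each cube of side $\sigma$ brings the effective dimension down to $d$, and that no choice of weights does better.

One mechanism explains all the thresholds. Divide $\mathbb R^d$ into cells of volume $v=\sigma^d$, and suppose $D$ groups share their first $N-1$ cells. A component devoted to these groups lowers the objective by about $D/(n^2v^N)$. Leaving groups out does not prevent this, because nearby points from other groups can serve as kernel centers.

* The value $D=1$ is always available, and gives the exponent $N/2$.
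* A peak of an $L^r$ density supplies almost $nv^{(N-1)(1-1/r)}$ such groups, and gives the exponent $1+(N-1)/r$.
* For pairs, chance alone supplies $D\asymp\log n/\log\log n$.

## 2 Background and Previous Work

Identifiability from grouped observations is studied in [2, 3]. For the ordinary KDE, Devroye [4] showed that $\sigma\to0$ and $n\sigma^d\to\infty$ characterize $L^1$ consistency. Choosing KDE weights by least squares goes back at least to Girolami and He [5]. We know of no improvement on the bandwidth condition of [1] for NDIGO, and of no earlier necessary condition.

Other procedures are known to exploit low-rank structure in a density. Vandermeulen and Ledent [6] show that minimum-distance selection among low-rank histograms has a one-dimensional sample requirement, up to logarithms. Their experiments use a least-squares fit instead, and they remark that optimal bandwidth rates for such criteria seem hard to prove. Rates for specially designed estimators in related models appear in [7, 8, 9]. Our Theorem 3 is in the spirit of these works. Theorem 2 shows that unconstrained least squares does not get the full benefit of low rank.

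Our upper bound is a norm estimate for a sparse random tensor. The scale behind the exponent $N/2$ appears in the work of Friedman and Wigderson [10]. Logarithm-free bounds for homogeneous tensors were recently obtained in [11, 12, 13]. The factor $\sqrt{\log n/\log\log n}$ is familiar from the top eigenvalue of a sparse random graph [14]. We claim no novelty for the tensor estimate when the density is uniform. For inhomogeneous tensors, see [15, 16]. The bound in [15] has an additive squared logarithm, which is too large at some of our thresholds.

We therefore argue directly, using the level-set method of Kahn and Szemerédi [17]. One boundary case uses a hypergraph version of the edge-orientation bound of Hayes [18], and another uses Seginer's theorem [19]. A large tensor norm does not by itself imply failure in $L^1$, and the converse needs a separate variational argument.

## 3 Notation

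We write $\|\cdot\|_r$ for the $L^r$ norm, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $f^{\times N}(y_1,\dots,y_N)=\prod_jf(y_j)$. Let $\mathcal G_\ell$ be the standard partition of $\mathbb R^d$ into half-open cubes, called cells, of side $\sigma/\ell$. Given $r\in[2,\infty]$, put
$$v=\sigma^d,\qquad \delta=nv^{N/2},\qquad \theta=\big(nv^{1+(N-1)/r}\big)^{-1/2}.$$
The constants $c,C>0$ may depend on $d,N,M,r$, the kernel and the mixture. They do not depend on $n$ or on the bandwidth sequence. "Whp" means with probability tending to one.

## 4 Problem Statement

Fix $d\ge1$ and $M,N\ge2$. We observe iid groups $\mathbf X_i=(X_{i,1},\dots,X_{i,N})$, $i\in[n]$, with density
$$q=\sum_{m=1}^Mw_m^*\,(p_m^*)^{\times N},\qquad w_m^*>0.$$
Write $P_nh=n^{-1}\sum_ih(\mathbf X_i)$ and $Qh=\int hq$. The mixture is *$N$-identifiable* if no other mixture with at most $M$ components gives the same $q$.

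The bandwidths $\sigma=\sigma_n$ are deterministic and tend to zero throughout. The kernel $k$ is a Borel probability density that is continuous almost everywhere and satisfies
$$\sum_{a\in\mathbb Z^d}\ \sup_{a+[0,1]^d}k<\infty. \tag{1}$$
This is somewhat stronger than the boundedness assumed in [1]. It holds for the Gaussian, Cauchy and Laplacian kernels listed there. Set $k_\sigma(x)=v^{-1}k(x/\sigma)$.

We identify a nonnegative weight vector $\alpha$ indexed by $[n]\times[N]$ with a measure on the data, and set $f_\alpha=k_\sigma*\alpha$. For a tuple $u=(u_1,\dots,u_N)$ of such indices, fix a set $\Lambda(u)\subset[n]$ of size at most $N$ that contains their group numbers. Define
$$H(\alpha_1,\dots,\alpha_N)=\sum_u\frac{\prod_j\alpha_j(u_j)}{n-|\Lambda(u)|}\sum_{i\notin\Lambda(u)}\prod_{j=1}^Nk_\sigma(X_{i,j}-X_{u_j}),$$
and abbreviate $H(\alpha)=H(\alpha,\dots,\alpha)$. This covers both leave-out schemes of [1]. By positivity,
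$$0\le H(\alpha_1,\dots,\alpha_N)\le\frac n{n-N}\,P_n(f_{\alpha_1}\times\dots\times f_{\alpha_N}). \tag{2}$$

NDIGO minimizes
$$\hat J(w,\alpha)=\|q_{w,\alpha}\|_2^2-2\sum_mw_mH(\alpha_m),\qquad q_{w,\alpha}=\sum_mw_mf_{\alpha_m}^{\times N},$$
over probability vectors $w,\alpha_1,\dots,\alpha_M$. Let $(\hat w,\hat\alpha)$ be any global minimizer, and let $\hat q=q_{\hat w,\hat\alpha}$.

We use two known facts.

* **(F1)** [1, Theorems 3 and 4]. Suppose the mixture is $N$-identifiable. If the group densities of a sequence of mixtures with at most $M$ components converge to $q$ in $L^1$, then, after relabeling, the weights converge to the $w_m^*$ and the components converge to the $p_m^*$ in $L^1$.
* **(F2)** [2]. Jointly irreducible components, and in particular components with disjoint supports, form an $N$-identifiable mixture for every $N\ge2$.

## 5 Theoretical Results

This section states the results and outlines the arguments. Complete proofs are in the appendices.

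**Definition.** The bandwidths satisfy condition $(*_r)$ if
$$\begin{aligned}
&n\sigma^{Nd/2}\to\infty\ \text{ and }\ \liminf_n n\sigma^{d(1+(N-1)/r)}>0, &&\text{when } 2\le r<\infty;\\
&n\sigma^{Nd/2}\to\infty, &&\text{when } r=\infty,\ N\ge3;\\
&n\sigma^{d}\big/\sqrt{\log n/\log\log n}\to\infty, &&\text{when } r=\infty,\ N=2.
\end{aligned}$$

Condition $(*_2)$ reduces to $\liminf n\sigma^{(N+1)d/2}>0$. This quantity need not diverge.

**Theorem 1.** *Let $2\le r\le\infty$. If every $p_m^*$ is in $L^r$ and $(*_r)$ holds, then $\|\hat q-q\|_2\to0$ and $\|\hat q-q\|_1\to0$ in probability. The convergence is almost sure if $n\sigma^{Nd/2}\ge\log^3n$ for all large $n$, which is automatic when $r=2$.*

*Proof sketch.* It suffices to show that $P_nf^{\times N}\le Qf^{\times N}+o(1)\|f\|_2^N$ uniformly over weighted KDEs. Positivity lets us replace $f$ by a step function. A contraction inequality handles its moderate values. For its large values we bound the tensor of cell counts, and find that only the configurations described in the introduction matter.

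The condition cannot be weakened.

**Theorem 2.** *Let $2\le r\le\infty$ and suppose $(*_r)$ fails. Then there are $\varepsilon>0$ and a mixture of $M$ densities in $L^r$, with disjoint compact supports, such that*
$$\limsup_{n}\ \Pr\big(\text{every minimizer has }\|\hat q-q\|_1>\varepsilon\big)=1 .$$
*If $(*_\infty)$ fails, the components can be taken infinitely differentiable.*

*Proof sketch.* Those same configurations make $\min\hat J$ very negative. This alone does not exclude $L^1$ consistency, since a component could hide a tall spike of negligible mass. We take components with two plateaus of different heights. If a fitted component had both the right shape and a tall spike, moving mass from the higher plateau to the lower one would decrease $\hat J$. Thus an accurate minimizer cannot have a very negative objective.

Theorems 1 and 2, together with (F1) and (F2), answer our question.

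**Corollary 1.** *Condition $(*_r)$ holds if and only if, for every $N$-identifiable mixture with components in $L^r$, we have $\hat w_m\to w_m^*$ and $\|f_{\hat\alpha_m}-p_m^*\|_1\to0$ in probability, up to relabeling.*

Substituting the order of Scott's rule gives the following.

**Corollary 2.** *Let $\sigma\asymp n^{-1/(d+4)}$. NDIGO recovers all $N$-identifiable square-integrable mixtures if and only if $(N-1)d\le8$. It recovers all bounded ones if and only if $(N-2)d<8$.*

For pairs, this bandwidth therefore works for bounded components in every dimension. For triples in dimension eight, it fails on some smooth mixture with disjoint supports. On that same mixture, discarding one observation from each triple restores almost sure consistency.

The loss from larger groups can be avoided without changing the objective.

**Theorem 3.** *Suppose $n\sigma^d\to\infty$. Let $b_n\to\infty$ with $b_n\le(n\sigma^d)^{1/(2N+1)}$, and let $\tilde q$ be obtained by minimizing $\hat J$ under the additional linear constraints*
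$$\alpha_m(A)\le b_n\sigma^d\qquad(m\in[M],\ A\in\mathcal G_1).$$
*For every square-integrable mixture, almost surely, the constraints are eventually feasible and $\tilde q\to q$ in $L^1$ and $L^2$.*

*Conversely, suppose $n\sigma^d\not\to\infty$. Then there is a smooth mixture with disjoint compact supports such that, for infinitely many $n$, $\|q_{w,\alpha}-q\|_1\ge1/2$ for all data and all $(w,\alpha)$.*

*Proof sketch.* The constraints remove the large values in the proof of Theorem 1. For the converse, $Nn$ kernels cover too little volume.

By (F1), the constrained estimator recovers every $N$-identifiable square-integrable mixture, under the bandwidth condition that a KDE would need if the labels were observed.

## 6 Conclusion

We characterized the vanishing bandwidths for which the least-squares estimator of [1] is consistent over $L^r$. Its effective dimension is well below what the original analysis suggests, but still grows linearly with the group size. A cap on the weights removes that growth. Like the theory in [1], these results concern global minimizers with kernels centered at all observations. They do not address local optimization or the coreset heuristic.

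## Appendix A: Intermediate Results

**Lemma 1.** *Let $\alpha$ be a finite measure and $f=k_\sigma*\alpha$. Below, $A$ ranges over $\mathcal G_1$.*

*(a) We have $\sup f\le Cv^{-1}\max_A\alpha(A)$ and $c\sum_A\alpha(A)^2\le v\|f\|_2^2\le C\sum_A\alpha(A)^2$.*

*(b) Let $f^-$ and $f^+$ be the cellwise infimum and supremum of $f$ on $\mathcal G_\ell$. Then $\|f^+-f^-\|_2\le\eta_\ell\|f\|_2$, where the sequence $\eta_\ell\to0$ depends only on $k$.*

*(c) For each union $U$ of cells of $\mathcal G_1$, there is a set $U'$ of volume $|U'|\le C|U|$ with $\int_{U'}f\ge\alpha(U)/2$. If $\alpha$ is a probability measure and $g$ is a density, the cells with $\alpha(A)>bv$ have total $\alpha$-mass at most*
$$2\|f-g\|_1+2\sup_{|E|\le C/b}\int_Eg .$$

*Proof.* By scaling, take $\sigma=1$. For (c), let $U'$ be the Minkowski sum of $U$ and a cube carrying at least half the mass of $k$. The second claim follows because the cells in question have total volume at most $1/b$.

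By positivity, $\|f\|_2^2\ge\sum_A\|k*(\alpha|_A)\|_2^2$. Applying (c) and Cauchy–Schwarz to each term gives the lower bound in (a).

Let $\bar k(x)=\sup_{|y-x|_\infty<1}k(y)$. By (1), $\bar k$ is integrable and $\sum_A\sup_{z\in A}\bar k(x-z)\le C$ for all $x$. This gives the bound on $\sup f$. Write $A_z$ for the cell containing $z$. For $0\le h\le\bar k$, Cauchy–Schwarz gives
$$(h*\alpha)(x)^2\le\int\frac{h(x-z)}{\alpha(A_z)}\,d\alpha(z)\int h(x-z)\,\alpha(A_z)\,d\alpha(z).$$
The first factor is at most $C$, so $\|h*\alpha\|_2^2\le C\|h\|_1\sum_A\alpha(A)^2$. Taking $h=k$ completes (a).

For (b), let $h_\ell(x)$ be the oscillation of $k$ on $\{y:|y-x|_\infty<1/\ell\}$. Then $f^+-f^-\le h_\ell*\alpha$ and $h_\ell\le\bar k$. Dominated convergence gives $\|h_\ell\|_1\to0$, and (b) follows from the last bound and (a). ∎

Part (b) and a telescoping sum give
$$\big|Q(f^\pm)^{\times N}-Qf^{\times N}\big|\le C\eta_\ell\|f\|_2^N. \tag{3}$$

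Let $\mathcal S_\ell$ be the set of nonnegative functions $g$ that are constant on the cells of $\mathcal G_\ell$ and have $\|g\|_2\le1$. Put $B=(nv)^{1/(2N+1)}$.

**Lemma 2.** *Suppose $nv\to\infty$ and the components are in $L^2$. The following hold almost surely.*

*(a) For each $\ell$, $\ \sup\{|(P_n-Q)g^{\times N}|:g\in\mathcal S_\ell,\ g\le B\}\to0$.*

*(b) For each constant $C'$, $\ |(P_n-Q)f_\alpha^{\times N}|\le o(1)(1+\|f_\alpha\|_2^N)$ uniformly over $\alpha$ with $f_\alpha\le C'B$.*

*Proof.* Call the supremum in (a) $Z$. Symmetrize, and use the identity
$$t_1\cdots t_N=\frac1{2^NN!}\sum_{e\in\{\pm1\}^N}e_1\cdots e_N\Big(\sum_je_jt_j\Big)^N.$$
The map $t\mapsto t^N$ is $CB^{N-1}$-Lipschitz on $[-NB,NB]$. With independent signs $\epsilon_i$, the contraction inequality [20] and Cauchy–Schwarz over cells give
$$\mathbb EZ\le\frac{CB^{N-1}}n\,\mathbb E\sup_{g\in\mathcal S_\ell}\Big|\sum_i\epsilon_ig(X_{i,1})\Big|\le CB^{N-1}\sqrt{\frac{\ell^d}{nv}}\to0 .$$
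By bounded differences, $\Pr(Z>\mathbb EZ+t)\le\exp(-2nt^2/B^{2N})$, which is summable. This proves (a).

For (b), apply (a) to $f_\alpha^\pm/\big(C''(1+\|f_\alpha\|_2)\big)$ with $C''$ large. Then use (3) and let $\ell\to\infty$. ∎

The next lemma provides a competitor. It is a trimmed version of the oracle weights of [1].

**Lemma 3.** *Suppose $nv\to\infty$ and the components are in $L^2$. For each $\varepsilon>0$ there is $b<\infty$ with the following property. Almost surely, for all large $n$, some $(w,\alpha)$ satisfies $\hat J(w,\alpha)\le-\|q\|_2^2+\varepsilon$ and $\alpha_m(A)\le2bv$ for all $m$ and all $A\in\mathcal G_1$.*

*Proof.* Fix $m$. Let $\beta$ be uniform on the first coordinates of the groups drawn from $p_m^*$. Almost surely there are $(w_m^*+o(1))n$ such groups. Given the labels, the expected $L^1$ error of the KDE $f_\beta$ tends to zero [4]. Bounded differences then gives $\|f_\beta-p_m^*\|_1\to0$ almost surely.

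Obtain $\beta'$ by deleting the cells with $\beta(A)>bv$. By Lemma 1(c), the deleted mass is eventually at most some $\zeta(b)$, where $\zeta(b)\to0$ as $b\to\infty$. Since $f_{\beta'}\le\min(f_\beta,Cb)$,
$$\|(f_{\beta'}-p_m^*)_+\|_2^2\le Cb\,\|f_\beta-p_m^*\|_1\to0 .$$
For every $t>0$ we also have
$$\|(p_m^*-f_{\beta'})_+\|_2^2\le t\big(\zeta(b)+o(1)\big)+\int_{p_m^*>t}(p_m^*)^2 .$$
Let $\alpha_m$ be $\beta'$ normalized, and put $f=f_{\alpha_m}$. Taking $b$ large makes $\limsup\|f-p_m^*\|_2$ as small as we wish. It also ensures that the cell masses are eventually at most $2bv$ and the atoms at most $C/n$.

In $H(\alpha_m)$, keep only the tuples of centers from $N$ distinct groups. For these tuples, $\Lambda(u)$ consists of exactly those groups. One center contributes at most $\tau=C/(nv)$ to any value of $f$. Summing over the centers one at a time, with at most $N$ excluded each time, gives
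$$H(\alpha_m)\ge P_n\big((f-N\tau)_+\big)^{\times N}\ge P_nf^{\times N}-o(1)=Qf^{\times N}-o(1).$$
Here we used $f\le Cb$ and Lemma 2(b). Hence $\hat J(w^*,\alpha)\le\|q_{w^*,\alpha}-q\|_2^2-\|q\|_2^2+o(1)$, and the lemma follows. ∎

## Appendix B: A Uniform Bound for Step Functions

**Proposition 1.** *Suppose $nv\to\infty$ and the components are in $L^r$.*

*(i) If $(*_r)$ holds, then $\sup_{g\in\mathcal S_1}(P_n-Q)g^{\times N}\to0$ in probability. The convergence is almost sure if $\delta\ge\log^3n$ eventually.*

*(ii) Whether or not $(*_r)$ holds, whp $\ \sup_{g\in\mathcal S_1}P_ng^{\times N}\le C+C(\theta+1/\delta)\log^Nn$.*

### B.1 Reduction to a finite tensor

Let $T(x_1,\dots,x_N)=\sum_i\prod_jx_j(a_{ij})$, where $a_{ij}$ is the cell of $\mathcal G_1$ containing $X_{i,j}$. For step functions $g_j$ and vectors $x_j(A)=\sqrt v\,g_j|_A$, we have $\|x_j\|_2=\|g_j\|_2$ and
$$P_n(g_1\times\dots\times g_N)=T(x_1,\dots,x_N)/\delta .$$

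A function in $\mathcal S_1$ exceeds $B$ on at most $s_0=1/(B^2v)$ cells. Let $T^\sharp$ be the supremum of $T$ over nonnegative vectors of norm at most one, at least one of which has support of size at most $s_0$. Splitting $g$ at height $B$ and using Lemma 2(a) gives, almost surely,
$$0\le\sup_{g\in\mathcal S_1}(P_n-Q)g^{\times N}\le o(1)+NT^\sharp/\delta. \tag{4}$$

We next *pool at level $\tau$*. Keep each cell of $p$-mass at least $\tau$ as its own bin. Merge the others greedily into bins of mass less than $2\tau$, all but at most one of which have mass at least $\tau$. This leaves $K\le1+1/\tau$ bins. Replacing a nonnegative vector by its binwise maxima increases neither its norm nor its support size, and does not decrease $T$. So it suffices to bound $T^\sharp$ after pooling. Except in B.5, we take $\tau=1/n$.

Let $\pi_a$ be the bin masses, and let $\pi^*(s)$ be the sum of the $s$ largest. Then
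$$\pi^*(s)\le\sup_{|E|\le sv}\int_Ep+\frac{2s}n. \tag{5}$$
Hölder's inequality and $\pi^*\le1$ give, for large $n$,
$$\pi^*(s)\le C(sv)^{1-1/r},\qquad\text{and}\qquad\pi^*(1)=o(v^{1-1/r})\ \text{ if }r<\infty. \tag{6}$$
The second statement uses absolute continuity of the integral of $p^r$.

Sums over scales $s$ will run over the powers of two up to $K$. Put $\varphi(s)=\pi^*(s)/\sqrt{sv}$. The function $\bar p(t)=t^{-1}\sup_{|E|\le t}\int_Ep$ is nonincreasing, and it lies in $L^2(0,\infty)$ by Hardy's inequality. By (5),
$$\sum_{s\le S}\varphi(s)^2\le C\int_0^{Sv}\bar p^{\,2}+\frac C{nv}.$$
Since $s_0v\to0$, it follows that
$$\sum_s\varphi(s)^2\le C,\qquad\sum_{s\le s_0}\varphi(s)^2\to0. \tag{7}$$

### B.2 Counting groups in boxes

**Lemma 4.** *Let $\lambda=\lambda_n\ge1$ be deterministic. With probability at least $1-n^{-2}$, the following holds for every ordering of the $N$ coordinates, all scales $s_1\ge\dots\ge s_N$, and all sets of bins with $|A_j|\le s_j$:*
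$$T(1_{A_1},\dots,1_{A_N})\le Ce^\lambda\Big[V\pi^*(s_1)+s_1\log\Big(1+\frac V{s_1}\Big)\Big]+\frac{Cs_2\log n}\lambda ,$$
*where $V=n\prod_{j\ge2}\pi^*(s_j)$.*

*Proof.* Fix the scales and $A_2,\dots,A_N$. Put
$$Y_a=T(1_{\{a\}},1_{A_2},\dots,1_{A_N}),\qquad Z=\max_{|A_1|\le s_1}\sum_{a\in A_1}Y_a .$$
Since $q\le Cp^{\times N}$, the variable $Y_a$ is binomial with mean $\mu_a\le CV\pi_a$. Let $U_a=(Y_a-2\mu_a)_+$. Using $\mathbb Ee^{Y_a}\le e^{2\mu_a}$,
$$\mathbb E(e^{U_a}-1)\le e^{-2\mu_a}\,\mathbb E(e^{Y_a}-1)\le2\mu_a .$$
By concavity of the logarithm,
$$\sum_{a\in A_1}U_a\le s_1\log\Big(1+s_1^{-1}\sum_a(e^{U_a}-1)\Big).$$
Jensen's inequality now gives $\mathbb EZ\le CV\pi^*(s_1)+Cs_1\log(1+V/s_1)$.

Deleting a group lowers $Z$ by at most one. It can do so only if that group is counted by a fixed maximizing set. Thus $Z$ is self-bounding, and [20, Theorem 6.12] gives $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$. Hence
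$$\Pr(Z>e^\lambda\mathbb EZ+t/\lambda)\le e^{-t}.$$
There are at most $(K+1)^{(N-1)s_2}$ choices of $A_2,\dots,A_N$. Take $t=Cs_2\log n$, and apply a union bound over sets, scales and orderings. ∎

### B.3 Summing over scales

Let $x\ge0$ have norm at most one, and rank its entries in decreasing order. Let $A_s$ consist of the bins with rank in $[s,2s)$. Let $\gamma_s$ be $\sqrt s$ times the entry of rank $s$. Then
$$x\le\sum_s\gamma_ss^{-1/2}1_{A_s},\qquad|A_s|\le s,\qquad\gamma_s\le1,\qquad\sum_s\gamma_s^2\le2 .$$
Also $\gamma_s=0$ when $s$ exceeds the support size.

Expand each argument of $T$ in this way and apply Lemma 4. For the vectors in the definition of $T^\sharp$, we obtain
$$T(x_1,\dots,x_N)\le Ce^\lambda(\Sigma_1+\Sigma_2)+C\Sigma_3\frac{\log n}\lambda, \tag{8}$$
where $\Sigma_1,\Sigma_2,\Sigma_3$ collect the three terms of the lemma. In bounding them we may assume $s_1\ge\dots\ge s_N$, at the cost of a factor $N!$.

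By Cauchy–Schwarz and (7),
$$\Sigma_1\le C\delta\prod_j\sum_s\gamma_{j,s}\varphi(s)\le C\delta\Big(\sum_{s\le s_0}\varphi(s)^2\Big)^{1/2}=o(\delta). \tag{9}$$

Since $\sum_s\sqrt s\log(1+V/s)\le C\sqrt V$,
$$\Sigma_2\le C\sum_{s_1,\dots,s_N}\frac{\sqrt{s_1}\log(1+V/s_1)}{\sqrt{s_2\cdots s_N}}\le C\sqrt n\Big(\sum_s\sqrt{\pi^*(s)/s}\Big)^{N-1}. \tag{10}$$
Now $\pi^*(s)/s\le\min\{\pi^*(1),\,Cv^{1-1/r}s^{-1/r}\}$, and $nv^{(N-1)(1-1/r)}=\delta^2\theta^2$. So we always have $\Sigma_2\le C\delta\theta\log^{N-1}n$. When $r<\infty$, (6) and dominated convergence improve this to $\Sigma_2=o(\delta\theta)$.

Finally, geometric summation and Young's convolution inequality give
$$\Sigma_3\le C\sum_{s_1\ge s_2}\gamma_{1,s_1}\gamma_{2,s_2}\sqrt{s_2/s_1}\sum_{s_3,\dots,s_N}(s_3\cdots s_N)^{-1/2}\le C .$$

Taking $\lambda=1$ in (8) and using (4) proves part (ii).

We turn to part (i). For $N\ge3$ put $r_c=2(N-1)/(N-2)$, so that $1+(N-1)/r_c=N/2$. If $r>r_c$, we may replace $r$ by $r_c$. Indeed, a density in $L^r$ is also in $L^{r_c}$, and $(*_r)$ is equivalent to $(*_{r_c})$.

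After this replacement, either $r<\infty$ and $\theta$ is bounded, or $N=2$, $r=\infty$ and $\theta=\delta^{-1/2}$. In both cases, (8) with $\lambda=1$ and the Borel–Cantelli lemma give $T^\sharp=o(\delta)$ almost surely along those $n$ with $\delta\ge\log^3n$.

If $1+(N-1)/r>N/2$, then $(*_r)$ forces $\delta\ge n^{\kappa}$ eventually for some $\kappa>0$, and we are done. It remains to treat sequences with $\delta<\log^3n$ in the two cases below.

### B.4 The case $N\ge3$, $r=r_c$

Put $\rho=v^{1-1/r}$, so that $n\rho^{N-1}=\delta$. Let $S$ be the least power of two that is at least $n^{1/(4N^2)}$. Let $x_j'$ retain the entries of $x_j$ of rank less than $S$. Then $T(x_1,\dots,x_N)$ is at most $T(x_1',\dots,x_N')$ plus the terms of the expansion with $s_1\ge S$.

*Terms with $s_1\ge S$.* By (6) and (9), $\Sigma_1\le C\delta B^{-(1-2/r)}$. In (10), use the bounds
$$\log(1+y)\le Cy^{(1+1/r)/2},\qquad V\le C\delta(s_2\cdots s_N)^{1-1/r}.$$
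The sums become geometric, so these terms contribute at most $C\delta S^{-1/(2r)}$ to $\Sigma_2$. We have $r>2$, $\delta<\log^3n$ and $nv\ge n^{1-2/N}$. Both bounds are therefore eventually at most $n^{-\kappa}$ for some $\kappa>0$. With $\lambda=(\kappa/2)\log n$ in (8), these terms total $O(1)$ whp.

*The remaining term.* View the groups as edges of an $N$-partite multi-hypergraph, with one copy of the bins for each coordinate. The number of edges inside a given set of $t\le NS$ vertices is binomial. For large $n$ its mean is at most
$$Cn(S\rho)^N=C\delta\rho S^N\le n^{-1/(2N)}.$$
So the probability that some such set contains $4Nt$ edges is at most $\sum_{t\ge1}(NK)^tn^{-2t}\to0$.

Outside this event, every nonempty set of at most $NS$ vertices has a vertex of induced degree at most $4N^2$. Remove such vertices one at a time from the union of the supports of the $x_j'$. This assigns each induced edge to one of its vertices, with at most $4N^2$ edges per vertex.

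Let $\Delta$ be the largest number of groups that share their bins in some $N-1$ coordinates. By Cauchy–Schwarz, the set $I_j$ of edges assigned to coordinate $j$ contributes at most
$$\Big(\sum_{i\in I_j}x_j'(a_{ij})^2\Big)^{1/2}\Big(\sum_{i\in I_j}\prod_{l\ne j}x_l'(a_{il})^2\Big)^{1/2}\le2N\sqrt\Delta .$$

Fix an integer $m>r$. By (6), the $t$-th largest bin mass is at most $C\rho t^{-1/r}$, so $\sum_a\pi_a^m\le C\rho^m$. Counting $m$-tuples of groups that share $N-1$ bins gives
$$\mathbb E\binom\Delta m\le Cn^m\Big(\sum_a\pi_a^m\Big)^{N-1}\le C\delta^m .$$
Hence $\Delta=O_P(\delta)$, and $T^\sharp=O_P(\sqrt\delta)=o_P(\delta)$.

### B.5 The case $N=2$, $r=\infty$

Pool at level $\tau=v$. There are $K\le1+1/v$ bins, each of mass at most $Cv$. The entries of the matrix $\mathbb ET$ are at most $\mu=Cnv^2$, so
$$T^\sharp\le\mu\sqrt{s_0K}+\|T-\mathbb ET\|_{\rm op}\le C\delta/B+\|T-\mathbb ET\|_{\rm op}.$$

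Symmetrize the sum over groups. By Jensen's inequality, the expected norm of the symmetrized sum is nondecreasing in the number of groups. We may therefore replace $n$ by a Poisson variable of mean $2n$, at the cost of a constant factor. The entries are then independent, and each is a difference of two independent Poisson variables of equal mean at most $\mu$. Adding independent centered entries, Jensen's inequality gives
$$\mathbb E\|T-\mathbb ET\|_{\rm op}\le C\,\mathbb E\|W-W'\|_{\rm op},$$
where $W$ and $W'$ are independent $K\times K$ matrices with iid Poisson$(\mu)$ entries.

Seginer's theorem [19] states that the expected norm of a matrix with iid centered entries is at most an absolute constant times the sum of its expected largest Euclidean row and column norms. Let $W_{\max}$ be the largest entry of $W+W'$, and $W_{\rm row}$ its largest row sum. By Cauchy–Schwarz,
$$\mathbb E\|W-W'\|_{\rm op}\le C\sqrt{\mathbb EW_{\max}\ \mathbb EW_{\rm row}} .$$

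For any $t>0$, the expected maximum of $J$ Poisson variables of mean $y$ is at most $(\log J+ye^t)/t$. Since $\mu=C\delta^2/n$, the choice $t=\frac12\log n$ gives $\mathbb EW_{\max}=O(1)$. The choice $t=\frac14\log\log n$ gives
$$\mathbb EW_{\rm row}\le C\frac{\log n}{\log\log n}+C\delta(\log n)^{1/4}=o(\delta^2),$$
by $(*_\infty)$. Thus $T^\sharp=o_P(\delta)$, which completes the proof of Proposition 1. ∎

## Appendix C: Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Condition $(*_r)$ is unchanged when $\sigma$ is replaced by $\sigma/\ell$. So Proposition 1(i) holds for each $\mathcal S_\ell$. Apply it to $f_\alpha^+/\|f_\alpha^+\|_2$, use (2) and (3), and let $\ell\to\infty$. We obtain
$$H(\alpha)\le Qf_\alpha^{\times N}+\xi_n\big(1+\|f_\alpha\|_2^N\big) \tag{11}$$
for all $\alpha$, where $0\le\xi_n\to0$ in the stated mode of convergence.

By positivity, $\sum_mw_m\|f_{\alpha_m}\|_2^N\le\sqrt M\,\|q_{w,\alpha}\|_2$. Therefore
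$$\hat J(\hat w,\hat\alpha)\ge\|\hat q-q\|_2^2-\|q\|_2^2-C\xi_n\big(1+\|\hat q-q\|_2\big).$$
By Lemma 3, the left side is at most $-\|q\|_2^2+o(1)$ almost surely. Hence $\|\hat q-q\|_2\to0$.

Both $\hat q$ and $q$ are densities. So for every set $E$ of finite volume,
$$\|\hat q-q\|_1=2\int(q-\hat q)_+\le2|E|^{1/2}\|\hat q-q\|_2+2\int_{E^c}q .$$
This gives convergence in $L^1$. ∎

*Proof of Theorem 3.* By Lemma 1(a), feasible weights satisfy $f_{\alpha_m}\le CB$. Lemma 2(b) and (2) then give (11) on the feasible set, with $\xi_n\to0$ almost surely. The competitors of Lemma 3 are eventually feasible because $b_n\to\infty$. The rest of the preceding proof applies unchanged.

For the converse, suppose $nv$ is bounded along a subsequence. The first marginal of $q_{w,\alpha}$ is a weighted KDE whose centers occupy at most $Nn$ cells. By Lemma 1(c), it gives mass at least $1/2$ to a set of volume at most some fixed $V_0$. Choose a smooth mixture with disjoint compact supports and $p\le1/(4V_0)$. It gives that set mass at most $1/4$, so $\|q_{w,\alpha}-q\|_1\ge1/2$. ∎

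## Appendix D: Proof of Theorem 2

By the converse part of Theorem 3, we may assume $nv\to\infty$.

A *test mixture* has square-integrable components with disjoint compact supports. In addition, each $p_m^*$ takes constant values $h_m>h_m'>0$ on two open cubes $O_m$ and $O_m'$. Test mixtures are $N$-identifiable by (F2).

### D.1 Accurate minimizers have moderate objective values

Define
$$R=\max_{j\in[N]}\ \sup_{\alpha\neq0}\ \frac{n^{-1}\sum_i\prod_{l\ne j}f_\alpha(X_{i,l})}{\|f_\alpha\|_2^{N-1}} .$$

**Lemma 5.** *For each test mixture there are $\varepsilon_0,\sigma_0,C>0$ with the following property. For any data with $n\ge2N$ and any $\sigma\le\sigma_0$, if some minimizer has $\|\hat q-q\|_1\le\varepsilon_0$, then*
$$\min\hat J\ge-C(1+R)^{2N/(N-1)} .$$

*Proof.* In this proof, $o(1)$ denotes a quantity that tends to zero as $(\varepsilon_0,\sigma_0)\to0$, uniformly in $n$ and the data. Write $f_m=f_{\hat\alpha_m}$. By (F1), after relabeling,
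$$\hat w_m=w_m^*+o(1),\qquad\|f_m-p_m^*\|_1=o(1).$$

Let $O_m^{1/2}$ and $O_m^{1/4}$ be the cubes concentric with $O_m$ that have one half and one quarter of its side. For some constant $c_1>0$,
$$\hat\alpha_m(O_m^{1/2})\ge\int_{O_m^{1/4}}f_m-o(1)\ge2c_1 .$$
By Lemma 1(c), we can fix $b$ so that the cells with $\hat\alpha_m(A)>bv$ carry mass at most $c_1$. Restrict $\hat\alpha_m$ to $O_m^{1/2}$ minus those cells, and normalize to get a probability vector $\nu_m$. Then $f_{\nu_m}\le C$, and $f_{\nu_m}$ has mass $o(1)$ outside $O_m$. Construct $\nu_m'$ from $O_m'$ in the same way. It follows that
$$\langle f_l,f_{\nu_m}\rangle=h_m1_{\{l=m\}}+o(1),\qquad\langle f_l,f_{\nu_m'}\rangle=h_m'1_{\{l=m\}}+o(1). \tag{12}$$

The derivative of $\hat J$ with respect to $\alpha_m$, evaluated on $\nu$, is $2N\hat w_mG_m(\nu)$, where
$$G_m(\nu)=\sum_l\hat w_l\langle f_l,f_\nu\rangle\langle f_l,f_m\rangle^{N-1}-H_m(\nu).$$
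Here $H_m(\nu)$ is the average of $H(\hat\alpha_m,\dots,\nu,\dots,\hat\alpha_m)$ over the $N$ positions of $\nu$. At a minimum on a simplex, the partial derivatives agree on the support. Since $\hat w_m>0$,
$$G_m(\nu_m)=G_m(\nu_m')=G_m(\hat\alpha_m). \tag{13}$$

Let $L=\max_m\|f_m\|_2$. By (2) and the bound on $f_{\nu_m}$, every $m$ satisfies $H_m(\nu_m)\le CRL^{N-1}$. For an index $m$ attaining $L$, (12) and the first equality in (13) give
$$\big(w_m^*(h_m-h_m')-o(1)\big)L^{2N-2}\le H_m(\nu_m)-H_m(\nu_m')\le CRL^{N-1}.$$
Thus $L^{N-1}\le CR$ once $\varepsilon_0$ and $\sigma_0$ are small. For every $m$, (13) now gives
$$H(\hat\alpha_m)\le L^{2N}-G_m(\nu_m)\le L^{2N}+CRL^{N-1}\le C(1+R)^{2N/(N-1)}.$$
Finally, $\min\hat J\ge-2\max_mH(\hat\alpha_m)$. ∎

The quantity $R$ involves only $N-1$ coordinates, and this is what makes the lemma useful. For components in $L^r$, whp,
$$R\le C(1+\mathcal E),\qquad\mathcal E=\begin{cases}\big(v^{1/2}/\delta+\theta v^{1/(2r)}\big)\log^Nn,&N\ge3,\\0,&N=2.\end{cases} \tag{14}$$
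To see this, bound $f_\alpha$ by $f_\alpha^+$ using Lemma 1(b) with $\ell=1$. For $N\ge3$, apply Proposition 1(ii) to groups of size $N-1$. For $N=2$, the relevant supremum over $\mathcal S_1$ is the $L^2$ norm of a histogram. Its integrated variance is at most $1/(nv)$, so that norm is at most $\|p\|_2+o_P(1)$.

### D.2 Configurations that lower the objective

Since $k$ is continuous almost everywhere, there are $z_0$, an integer $\ell_0$ and $c_0>0$ such that $k\ge c_0$ on $z_0+[-1/\ell_0,1/\ell_0]^d$. Call the cells of $\mathcal G_{\ell_0}$ *fine*.

A fine cell $A$ is *covered* if $A-\sigma z_0$ contains $X_{i,1}$ for at least $N$ indices $i>n/2$. A kernel centered at any of these points is at least $c_0/v$ throughout $A$.

A *$D$-star* is a set of $D$ groups, with indices at most $n/2$, such that:

* for each $j<N$, their $j$-th coordinates lie in one covered cell, called a hub;
* their last coordinates lie in $D$ distinct covered cells, called leaves.

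**Lemma 6.** *Let $f_0$ be the ordinary KDE of $X_{1,1},\dots,X_{n,1}$. If there is a $D$-star with $D^{(N+1)/2}\le n$, then*
$$\min\hat J\le2\|f_0\|_2^{2N}-cD/\delta^2 .$$

*Proof.* Choose a covering center for each of the $N-1$ hubs and each leaf, all from distinct groups. This is possible because each cell has $N$ candidates, and distinct leaves have disjoint sets of candidates.

Give each hub center mass $\sqrt D$ and each leaf center mass one. The total lies between $D$ and $ND$. Normalize to obtain $\alpha$. Each cell of $\mathcal G_1$ contains at most $C$ leaf centers, so Lemma 1(a) gives $\|f_\alpha\|_2^2\le C/(Dv)$.

Consider the $D$ tuples formed by the hub centers and one leaf center. None of them leaves out a group of the star. Hence
$$H(\alpha)\ge D\cdot\frac{D^{(N-1)/2}}{(ND)^N}\cdot\frac{(c_0/v)^N}n=\frac{cD^{(1-N)/2}}{nv^N}.$$
Put weight $t$ on the component $f_\alpha$ and weight $1-t$ on $f_0$. The objective is then at most
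$$2\|f_0\|_2^{2N}+\frac{Ct^2}{(Dv)^N}-\frac{2ctD^{(1-N)/2}}{nv^N}.$$
Take $t=c'D^{(N+1)/2}/n$ with a small constant $c'\le1$. ∎

Since $nv\to\infty$, we have $\|f_0\|_2\le\|p\|_2+o_P(1)$. Comparing Lemmas 5 and 6 through (14) gives the following.

**Failure criterion.** *Each test mixture in $L^r$ has a constant $\Gamma_0$, independent of the bandwidth sequence, with the following property. Suppose that along a subsequence there is whp a $D$-star, where $D=D_n$ and $\Gamma=D/\delta^2$ satisfy*
$$D^{(N+1)/2}\le n,\qquad\Gamma\ge\Gamma_0,\qquad\mathcal E^{2N/(N-1)}=o(\Gamma).$$
*Then along that subsequence, whp, every minimizer has $\|\hat q-q\|_1>\varepsilon_0$.*

### D.3 Finding stars

Fix a smooth test mixture for which $p_1^*$ is also bounded away from zero on a third open cube $O''$, disjoint from $O_1$ and $O_1'$. Let $\mathcal A$ be the set of fine cells inside $O_1^{1/2}$, so that $|\mathcal A|\asymp1/v$. Let $A''$ be the fine cell containing the center of $O''$.

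Each cell of $\mathcal A\cup\{A''\}$ is covered with probability $1-o(1)$, uniformly, because $nv\to\infty$. Coverage is independent of the first half of the sample.

**Lemma 7.** *Suppose $D'\to\infty$ and $D'v\to0$. Suppose that whp some cell of $\mathcal A\cup\{A''\}$ contains the first $N-1$ coordinates of $D'$ groups that lie in the first half and are drawn from $p_1^*$. Then whp there is a $\lceil cD'\rceil$-star.*

*Proof.* Condition on the labels and the first $N-1$ coordinates in the first half. The last coordinates of the $D'$ groups are then iid from $p_1^*$. Whp a fixed positive fraction of them fall in cells of $\mathcal A$. The expected number of pairs sharing such a cell is $O(D'^2v)=o(D')$. The expected number that fall in uncovered cells of $\mathcal A$ is also $o(D')$. The hub is covered whp, and Markov's inequality finishes the proof. ∎

Multiplying the data and $\sigma$ by $t$ multiplies $\hat J$ by $t^{-Nd}$. This changes neither the minimizing weights nor the $L^1$ error. So failure for our mixture with bandwidths $\sigma_n/t$ implies failure for a dilated mixture with bandwidths $\sigma_n$. In Cases 1 and 2 we may therefore take the constant $\delta_0\le1$ as small as we wish.

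**Case 1: $N\ge3$ and $(*_\infty)$ fails.** Along a subsequence, $\delta\le\delta_0$. Whp some group in the first half has all its coordinates in cells of $\mathcal A$. The first such group is whp a $1$-star, so $\Gamma=\delta^{-2}\ge\delta_0^{-2}$.

Use (14) with $r=\infty$. Since $v=(\delta/n)^{2/N}$,
$$(v^{1/2}/\delta)^{2N/(N-1)}=n^{-2/(N-1)}\delta^{-2},\qquad\theta^{2N/(N-1)}=n^{-(N-2)/(N-1)}\delta^{-2/(N-1)} .$$
Thus $\mathcal E^{2N/(N-1)}=o(\Gamma)$, and the criterion applies when $\delta_0$ is small.

**Case 2: $N=2$ and $(*_\infty)$ fails.** Along a subsequence, $\delta\le\delta_0\sqrt{\log n/\log\log n}$, and so $|\mathcal A|=n^{1-o(1)}$. Since $nv\to\infty$, whp at least $|\mathcal A|$ groups in the first half have their first coordinate in a cell of $\mathcal A$. These groups come from $p_1^*$, and their cells are independent and uniform on $\mathcal A$.

When $J$ balls are thrown into $J$ bins, the largest load is $(1+o_P(1))\log J/\log\log J$ [21]. Lemma 7 therefore applies with $D'=\lceil\log n/(2\log\log n)\rceil$. This gives $\Gamma\ge c\delta_0^{-2}$, while $\mathcal E=0$. The criterion applies when $\delta_0$ is small.

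The mixtures in these two cases are smooth and lie in every $L^r$.

**Case 3: $(*_\infty)$ holds but $(*_r)$ fails.** Now $r<\infty$, $\delta\to\infty$ and $\limsup\theta=\infty$. Choose a subsequence $n_j$ along which
$$\theta^2\ge2^{jN},\qquad\log n_j\ge2^j,\qquad v\le1,\qquad A''\subset O''.$$
Write $v_j$ and $A_j''$ for the values at $n_j$. Add the function
$$\sum_j2^{-j}v_j^{-1/r}1_{A_j''}$$
to $p_1^*$ and renormalize. The $j$-th term has $L^r$ norm at most $2^{-j}$, so the result is a test mixture in $L^r$. The coverage estimates and Lemma 7 remain valid for it.

At $n=n_j$, put $\eta=2^{-j}\ge1/\log n$. Consider the groups in the first half that are drawn from $p_1^*$ and have their first $N-1$ coordinates in $A_j''$. Their number is binomial with mean at least
$$c_2\,n(\eta v^{1-1/r})^{N-1}=c_2\,\eta^{N-1}\delta^2\theta^2\to\infty .$$
So whp there are at least $D'=\lceil\frac12c_2\eta^{N-1}\delta^2\theta^2\rceil$ of them.

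Since $r\ge2$, we have $D'\le Cnv^{(N-1)/2}$ and $nv^{(N+1)/2}\le\theta^{-2}\to0$. Consequently
$$D'v\to0,\qquad D'^{(N+1)/2}/n\le C\big(nv^{(N+1)/2}\big)^{(N-1)/2}\to0 .$$
Lemma 7 gives a star of admissible size with $\Gamma\ge c\eta^{N-1}\theta^2\to\infty$.

It remains to bound $\mathcal E$ when $N\ge3$. Because $\theta\ge1$, we have $v\le n^{-2/(N+1)}$. Hence $(v^{1/2}/\delta)\log^Nn\to0$. Moreover,
$$\big(\theta v^{1/(2r)}\big)^{2N/(N-1)}=\theta^2\Big(\frac{v^{1/r}}{nv}\Big)^{1/(N-1)}\le\theta^2n^{-\kappa}$$
for some $\kappa>0$ and all large $j$. Since $\Gamma\ge c\theta^2/\log^{N-1}n$, we obtain $\mathcal E^{2N/(N-1)}=o(\Gamma)$. The criterion applies, and Theorem 2 is proved. ∎
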